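\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{On the Limits of the Poisson Approximation for Sums of Stationary $m$-Dependent Bernoulli Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lower bounds of Barbour and Hall (1984) and Sason (2012) on the error of the Poisson approximation require independent summands. This work studies how far they can be extended to stationary $m$-dependent Bernoulli($p$) sequences. Its first part shows that, for small $p$ and $np$ bounded away from zero, the least total variation distance between a sum of $n$ consecutive terms of a stationary 1-dependent sequence and the Poisson law of equal mean is $n^{-\Theta(p^{-2/3})}$. The lower bound holds for every such sequence, and it is matched, up to a factor of about $2.52$ in the exponent, by a construction that depends on $n$ and $p$. The second part constructs 2-dependent sequences that go below this bound. At a fixed mean, the least distance is therefore $\Theta(1/n)$ for $m=0$, $\exp(-\Theta(n^{2/3}\log n))$ for $m=1$, and $\exp(-\Theta(n\log n))$ for every $m\ge2$. The last two rates also hold for the relative entropy, Hellinger distance and Chernoff information.
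\end{abstract}

\section{Introduction}

Let $W=\sum_{i=1}^nX_i$ be a sum of Bernoulli random variables with means $p_i$, and let $\lambda=\E(W)$. For independent summands, Barbour and Hall \cite{BH} proved that
\begin{equation}\label{eq:BH}
\frac1{32}\min\Bigl\{1,\frac1\lambda\Bigr\}\sum_{i=1}^np_i^2\le\dtv(P_W,\Po(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\sum_{i=1}^np_i^2 .
\end{equation}
Sason \cite{S12,S13} improved the coefficient on the left, and deduced in \cite{S12} lower bounds on the relative entropy, Hellinger distance and Chernoff information, with applications to hypothesis testing.

The two halves of \cite{S12} differ in scope. Its upper bounds on the entropy error rest on the Chen-Stein method \cite{AGG}, and they allow dependence. One of its examples counts the exceedances of a Gaussian moving average, whose indicators form a stationary 1-dependent sequence. Its lower bounds, as is stressed there, need independence. This raises the question of which lower bound is valid for \emph{all} stationary 1-dependent sequences, and what happens for longer ranges of dependence.

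Lower bounds that allow dependence were obtained by Barbour, Holst and Janson \cite[Chapter~3]{BHJ} for the total variation distance, and by Harremo\"es, Johnson and Kontoyiannis \cite{HJK} for the relative entropy. They are driven by the difference $\mathrm{Var}(W)-\lambda$. The same difference multiplies the first correction term in the expansion of \v{C}ekanavi\v{c}ius and Vellaisamy \cite[Theorem~3.1]{CV} for 1-dependent sums; see \cite{Novak} for a survey. A small correlation between neighbors makes this difference vanish, and these results then give no lower bound. We know of no earlier bound for the whole class other than the one of order $\exp(-(1+o(1))n\log n)$, at a fixed mean, which follows from $W\le n$.

The contributions of this paper are the following.
\begin{itemize}
\item For small $p$ and $np$ bounded away from zero, every stationary 1-dependent Bernoulli($p$) sequence gives a distance of at least $n^{-O(p^{-2/3})}$, and some such sequence attains this order in the exponent. Both constants are explicit (Theorem~\ref{th:one}).
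\item In the same range, some stationary 2-dependent sequence gives a distance of at most $n^{-c/p}$ (Theorem~\ref{th:two}). At a fixed mean, range two thus attains the same order in the exponent as unrestricted dependence, and range one does not (Corollary~\ref{co:three}).
\item The resulting orders carry over to the information measures of \cite{S12} (Corollary~\ref{co:info}), and to the number of samples that are needed to tell $W$ from a Poisson random variable.
\end{itemize}

Several tools are borrowed. Aaronson, Gilat, Keane and de Valk \cite{AGKV} constructed 1-dependent processes by prescribing their run probabilities and forbidding long runs. The generating function of the counts in terms of these probabilities is given by Pitman and You \cite{PY}; see also \cite{BDF}. Our existence criterion adapts the induction behind the Lov\'asz local lemma and Shearer's construction \cite{Shearer,SS}. The factorization of a generating function into successive ratios is in the spirit of \cite{Heinrich,SS}. The new ingredients are the obstruction that produces the exponent $2/3$, and the rearrangement of moments that removes it when $m=2$.

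Section~\ref{s:one} treats 1-dependent sequences. Section~\ref{s:two} treats longer ranges, related quantities and applications. In each section the results come first and the proofs come last. All logarithms are natural.

\section{Bounds on the Total Variation Distance for Stationary 1-Dependent Sums}\label{s:one}

\subsection{Notation and Review of Known Facts}

\begin{definition}
A sequence $(X_i)_{i\in\Z}$ is \emph{$m$-dependent} if $(X_i)_{i\le j}$ and $(X_i)_{i>j+m}$ are independent for every $j$. For $p\in(0,1)$, $\lambda\triangleq np$ and $W\triangleq\sum_{i=1}^nX_i$, let
\[
\delta_m(n,p)\triangleq\inf\,\dtv(P_W,\Po(\lambda)),
\]
where the infimum is over all stationary $m$-dependent Bernoulli($p$) sequences, and $\dtv(P,Q)=\frac12\sum_k|P(k)-Q(k)|$.
\end{definition}

We write $N\triangleq n+1$, $Z\sim\Po(\lambda)$ and $\Pi_\lambda(k)\triangleq\pr(Z=k)$. The coefficient of $x^k$ in a power series $f$ is denoted by $[x^k]f$. For a finite set $S\subset\Z$, let $w(S)\triangleq\E\prod_{i\in S}X_i$. The binomial moments of $W$ and their generating function are
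\begin{equation}\label{eq:B}
B_k\triangleq\E\binom Wk=\sum_{S\subseteq\{1,\dots,n\},\,|S|=k}w(S),\qquad G(u)\triangleq\E(1+u)^W=\sum_{k=0}^nB_ku^k .
\end{equation}
The corresponding quantities for $Z$ are $\lambda^k/k!$ and $e^{\lambda u}$.

An \emph{$m$-cluster} is a non-empty finite set of integers whose successive elements differ by at most $m$. The $m$-clusters \emph{of} a set $S$ are its maximal subsets of this kind. For an $m$-dependent sequence, $w(S)$ is the product of the values of $w$ on the $m$-clusters of $S$.

For a stationary 1-dependent sequence, define the run probabilities $a_k\triangleq\pr(X_1=\dots=X_k=1)$, with $a_0=1$. The $n-k$ sites that are omitted from a $k$-subset of $\{1,\dots,n\}$ cut it into $N-k$ possibly empty runs. Hence
\begin{equation}\label{eq:runs}
B_k=[x^k]A(x)^{N-k},\quad 0\le k\le n,\qquad A(x)\triangleq\sum_{j=0}^na_jx^j,
\end{equation}
which is a form of \cite[Theorem~2.1]{PY}. Ignoring the middle variable of a run gives
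\begin{equation}\label{eq:sub}
a_{2s+1}\le a_s^2 .
\end{equation}

\subsection{New Bounds on the Total Variation Distance}

\begin{theorem}\label{th:one}
Let
\[
\kappa_1\triangleq\Bigl(\frac2\pi\Bigr)^{1/3}\approx0.860,\qquad\kappa_2\triangleq\Bigl(\frac{32}\pi\Bigr)^{1/3}\approx2.168,\qquad L\triangleq\log\max\bigl\{p^{-1},\,n^{1/2}p^{-1/6}\bigr\}.
\]
For every $\varepsilon,\lambda_0>0$ there is $p_0>0$ such that, if $p\le p_0$ and $np\ge\lambda_0$, then
\begin{equation}\label{eq:main}
\exp\bigl(-(\kappa_2+\varepsilon)\,p^{-2/3}L\bigr)\le\delta_1(n,p)\le\exp\bigl(-(\kappa_1-\varepsilon)\,p^{-2/3}L\bigr).
\end{equation}
\end{theorem}

\begin{remark}
In this range $\frac12\log n\le L\le\log n+O(1)$, so $\delta_1(n,p)=n^{-\Theta(p^{-2/3})}$. If $p$ is small and fixed, the least distance decays polynomially in $n$, whereas by \eqref{eq:BH} it does not tend to zero for independent summands. If $\lambda$ is fixed, then $L=\log n+O(1)$.
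\end{remark}

The theorem rests on three propositions. The right-hand side of \eqref{eq:runs} equals $(N-k)a_k$ plus a polynomial in $a_1,\dots,a_{k-1}$. There is therefore a unique real sequence $a_0^*=1,\ a_1^*=p,\ a_2^*,\dots,a_n^*$ for which \eqref{eq:runs} gives $B_k=\lambda^k/k!$ for all $k\le n$. The first proposition estimates it.

\begin{proposition}\label{pr:runs}
For $1\le k\le n/4$ and $\tau\triangleq(k+1)/N$,
\begin{equation}\label{eq:astar}
a_k^*=\frac{(k+1)^k}{(k+1)!}\Bigl(\frac\lambda N\Bigr)^k\Phi_k,\qquad\text{where}\quad\max\bigl\{1,\tfrac14k^{\tau/2}\bigr\}\le\Phi_k\le\bigl(e^4\sqrt k\bigr)^\tau .
\end{equation}
\end{proposition}

\begin{remark}
This explains the exponent $2/3$. For $k=O(p^{-2/3})$, the Poisson moments force $a_k$ to be of order $(ep)^kk^{-3/2}$. The ratio $a_{2s+1}/a_s^2$ is then of order $ps^{3/2}$, and \eqref{eq:sub} fails when $s$ is a large multiple of $p^{-2/3}$.
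\end{remark}

The second proposition is a sufficient condition for prescribed joint moments to belong to a process.

\begin{proposition}\label{pr:exist}
Let $w\ge0$ be a translation-invariant function on the $m$-clusters. Extend it to all finite sets by multiplying over their $m$-clusters, with $w(\emptyset)=1$, and assume that $w$ vanishes on every superset of a set on which it vanishes. For $i\notin S$, let $\Gamma$ be the $m$-cluster of $S\cup\{i\}$ that contains $i$, and let
\[
q(S,i)\triangleq\frac{w(\Gamma)}{w(\Gamma\setminus\{i\})},\qquad J(S,i)\triangleq\{j\notin S:\ \min\Gamma-m\le j<i\},
\]
with $0/0=0$. Suppose that, for all finite $S$ and all $i\notin S$,
\begin{equation}\label{eq:local}
q(S,i)\le\frac14,\qquad\sum_{j\in J(S,i)}q(S,j)\le\frac14 .
\end{equation}
Then there is a stationary $m$-dependent Bernoulli sequence with $\E\prod_{i\in S}X_i=w(S)$ for every finite $S$.
\end{proposition}

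The third proposition converts matching moments into a bound on the distance. It covers 1-dependent sequences as a special case.

\begin{proposition}\label{pr:tv}
Consider a stationary 2-dependent Bernoulli($p$) sequence with $w(S)\le(bp)^{|S|}$ for all $S$, where $b\ge1$ and $(48b)^2p\le1$. If $K\ge1$ and $B_k=\lambda^k/k!$ for all $k\le K$, then
\begin{equation}\label{eq:tv}
\dtv(P_W,\Po(\lambda))\le n(n+1)\,(48bp\varrho)^{K+1},\qquad\varrho\triangleq\min\bigl\{1,\sqrt{K/\lambda}\bigr\}.
\end{equation}
\end{proposition}

\subsection{Proofs of the Results in Section~\ref{s:one}}

\subsubsection{Proof of Proposition~\ref{pr:runs}}
We first invert \eqref{eq:runs} for an arbitrary real sequence with $a_0=1$. Let $B_k$ be defined by \eqref{eq:runs}, and put
\[
G(u)=\sum_{k=0}^nB_ku^k,\qquad U(u)\triangleq\sum_{k=0}^n\frac N{N-k}B_ku^k .
\]
Let $x(u)$ be the formal inverse of $u=xA(x)$, and let $\psi(u)\triangleq A(x(u))$. By Lagrange inversion, for $1\le k\le n$,
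\[
[u^k]\psi^N=\frac1k[x^{k-1}]\bigl(NA^{N-k-1}A'\bigr)=\frac N{N-k}[x^k]A^{N-k}.
\]
So $\psi^N\equiv U$ modulo $u^N$. Since $u=x\psi(u)$, a second Lagrange inversion gives $a_k=[x^{k+1}]u=\frac1{k+1}[u^k]\psi^{k+1}$. Let $\widetilde U\triangleq e^{-\lambda u}U$ and $\widetilde G\triangleq e^{-\lambda u}G$, with coefficients $\widetilde U_j$ and $\widetilde G_j$. We have shown that
\begin{equation}\label{eq:inv}
a_k=\frac1{k+1}[u^k]\bigl(e^{\tau\lambda u}\,\widetilde U(u)^\tau\bigr),\qquad\tau=\frac{k+1}N,\quad k\le n .
\end{equation}
Moreover, $NU-uU'=NG$, and hence
\begin{equation}\label{eq:rec}
\widetilde U_0=1,\qquad(N-j)\widetilde U_j=\lambda\widetilde U_{j-1}+N\widetilde G_j,\quad j\ge1 .
\end{equation}

For the sequence $a^*$ we have $\widetilde G_j=0$ for $1\le j\le n$. Thus $\widetilde U(u)\equiv R(pu)$ modulo $u^N$, where
\[
R(y)\triangleq\sum_{j=0}^nr_jy^j,\qquad r_j\triangleq\prod_{i=0}^{j-1}\Bigl(1-\frac in\Bigr)^{-1}.
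\]
Expanding \eqref{eq:inv} gives the equality in \eqref{eq:astar}, with
\begin{equation}\label{eq:Phi}
\Phi_k=\sum_{j=0}^k\frac{k(k-1)\cdots(k-j+1)}{(\tau n)^j}\,[y^j]R^\tau .
\end{equation}
Note that $k\le\tau n\le k+1$.

Write $\log R=\sum_{j\ge1}g_jy^j/j$. We claim that
\begin{equation}\label{eq:g}
1\le g_j\le r_j^2,\qquad1\le j\le n .
\end{equation}
Let $g\triangleq yR'/R=\sum_jg_jy^j$. Modulo $y^N$, the recursion \eqref{eq:rec} reads $N-g-ny\equiv N/R$. Applying $y\frac{d}{dy}$ gives $yg'+ny\equiv g\,(N-g-ny)$, that is,
\[
g_1=1,\qquad(N-j)g_j=ng_{j-1}+\sum_{i=1}^{j-1}g_ig_{j-i},\quad2\le j\le n .
\]
The lower bound in \eqref{eq:g} follows by induction. Since $r_1=1$ and the ratios $r_j/r_{j-1}=n/(N-j)$ increase, $r_ir_{j-i}\le r_{j-1}$ for $1\le i<j$. So, again by induction,
\[
g_j\le\frac{n+j-1}{n-j+1}\,r_{j-1}^2\le\frac{n^2}{(n-j+1)^2}\,r_{j-1}^2=r_j^2 .
\]

To bound $\Phi_k$ from above, let $\omega_j\triangleq\prod_{i=0}^{j-1}(1-i/k)$, which vanishes for $j>k$. Since $\omega_{i+j}\le\omega_i\omega_j$, the seminorm $\|f\|\triangleq\sum_j\omega_j\,|[y^j]f|$ is submultiplicative. Therefore $\Phi_k\le\|R^\tau\|\le\exp(\tau\|\log R\|)$. As $k\le n/4$, we have $(1-i/n)^2\ge1-i/(2k)$, and for $j\le k$,
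\[
r_j^2\omega_j\le\prod_{i<j}\frac{1-i/k}{1-i/(2k)}\le\prod_{i<j}\Bigl(1-\frac i{2k}\Bigr)\le e^{-(j-1)^2/(4k)} .
\]
Splitting the sum at $\sqrt k$ gives
\[
\|\log R\|\le\sum_{j=1}^k\frac{e^{-(j-1)^2/(4k)}}j\le1+\frac12\log k+\frac{1+\sqrt{\pi k}}{\sqrt k}\le4+\frac12\log k,
\]
which is the required upper bound.

By \eqref{eq:g}, the coefficients of $R^\tau$ up to degree $n$ are at least those of $(1-y)^{-\tau}$. In particular $\Phi_k\ge1$. Let $h\triangleq\lfloor\sqrt k\rfloor\ge\sqrt k/2$. For $j<h$, the fraction in \eqref{eq:Phi} is at least $1-\frac{j(j+1)}{2(k+1)}\ge\frac12$. Consequently
\[
\Phi_k\ge\frac12\sum_{j<h}[y^j](1-y)^{-\tau}=\frac12\prod_{i=1}^{h-1}\Bigl(1+\frac\tau i\Bigr)\ge\frac12h^\tau\ge\frac14k^{\tau/2}.
\]
This proves Proposition~\ref{pr:runs}.

\subsubsection{Proof of Proposition~\ref{pr:exist}}
For disjoint finite sets $S,T$, let
\[
\mu(S,T)\triangleq\sum_{V\subseteq T}(-1)^{|V|}w(S\cup V).
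\]
This is the intended probability of seeing ones on $S$ and zeros on $T$. For $i\notin S\cup T$,
\begin{equation}\label{eq:cons}
\mu(S,T)=\mu(S\cup\{i\},T)+\mu(S,T\cup\{i\}).
\end{equation}
We prove by induction on $|T|$, simultaneously for all $S$, that $\mu(S,T)\ge0$ and that, if $T\neq\emptyset$,
\begin{equation}\label{eq:ind}
\mu(S,T)\ge\bigl(1-2q(S,\max T)\bigr)\,\mu(S,T\setminus\{\max T\}).
\end{equation}
The case $T=\emptyset$ is clear. Suppose that both statements hold for second arguments of size at most $|T|$, and let $i\notin S$ exceed all elements of $T$. Let $\Gamma$ be as in the proposition, and put $T'\triangleq T\setminus J(S,i)$. Then $T'$ is an initial segment of $T$, and both $T'$ and $S\setminus\Gamma$ are at distance more than $m$ from $\Gamma$. Hence $w(S\cup V\cup\{i\})=q(S,i)\,w(S\cup V)$ for every $V\subseteq T'$. By \eqref{eq:cons} and the non-negativity already established,
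\[
\mu(S\cup\{i\},T)\le\mu(S\cup\{i\},T')=q(S,i)\,\mu(S,T').
\]
Repeated use of \eqref{eq:ind}, together with \eqref{eq:local}, gives
\[
\mu(S,T)\ge\mu(S,T')\prod_{j\in T\setminus T'}\bigl(1-2q(S,j)\bigr)\ge\tfrac12\,\mu(S,T').
\]
Substituting in \eqref{eq:cons} yields $\mu(S,T\cup\{i\})\ge(1-2q(S,i))\,\mu(S,T)\ge0$, which closes the induction.

By \eqref{eq:cons}, the numbers $\mu(S,I\setminus S)$, $S\subseteq I$, form a consistent family of probability distributions as $I$ ranges over the finite subsets of $\Z$. Kolmogorov's extension theorem gives a Bernoulli sequence with joint moments $\mu(S,\emptyset)=w(S)$. The joint moments determine the law of a Bernoulli vector, so the translation invariance and multiplicativity of $w$ imply stationarity and $m$-dependence. This proves Proposition~\ref{pr:exist}.

\subsubsection{Proof of Proposition~\ref{pr:tv}}
Let $G_j(u)\triangleq\sum_{S\subseteq\{1,\dots,j\}}w(S)u^{|S|}$, so that $G_n=G$ and $G_j=1$ for $j\le0$. Separating the 2-cluster that contains $j$ gives
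\[
G_j-G_{j-1}=\sum_\Gamma w(\Gamma)\,u^{|\Gamma|}\,G_{\min\Gamma-3},
\]
where $\Gamma\subseteq\{1,\dots,j\}$ runs over the 2-clusters with largest element $j$. At most $2^{k-1}$ of these have size $k$, and they satisfy $\min\Gamma-3\ge j-1-2k$.

Let $|u|\le u_0\triangleq1/(24bp)$. If $|G_i/G_{i-1}-1|\le\frac12$ for all $i<j$, then
\[
\Bigl|\frac{G_j}{G_{j-1}}-1\Bigr|\le\sum_{k\ge1}2^{k-1}\,24^{-k}\,2^{2k}=\frac14 .
\]
By induction, all these ratios are within $\frac12$ of $1$. Therefore $f(u)\triangleq\log G(u)-\lambda u$ is analytic on this disc, and $|f|\le n\log2+n/24\le n$ there. The matching moments give $f$ a zero of order at least $K+1$ at the origin, so Schwarz's lemma yields $|f(u)|\le n(|u|/u_0)^{K+1}$.

Now let $|1+u|=1$. Then $|u|\le2\le u_0$ and $\mathrm{Re}\,u=-|u|^2/2$. Also $|f(u)|\le n|u|^2/u_0^2\le\lambda|u|^2/4$. Hence
\[
|G(u)-e^{\lambda u}|\le e^{-\lambda|u|^2/2}\,|f|\,e^{|f|}\le n\Bigl(\frac{|u|}{u_0}\Bigr)^{K+1}e^{-\lambda|u|^2/4}\le n\Bigl(\frac{2\varrho}{u_0}\Bigr)^{K+1}.
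\]
The last step holds because $|u|\le2$, and because $t^{K+1}e^{-\lambda t^2/4}$ is maximal at $t^2=2(K+1)/\lambda\le4K/\lambda$. By Fourier inversion, the same bound applies to each $|P_W(k)-\Pi_\lambda(k)|$. Since $\dtv(P_W,\Po(\lambda))=\sum_{k=0}^n(P_W(k)-\Pi_\lambda(k))_+$, Proposition~\ref{pr:tv} follows.

\subsubsection{Proof of Theorem~\ref{th:one}}
Asymptotic notation refers here to $p\to0$, uniformly over $n\ge\lambda_0/p$. In both halves of the proof, $K$ is an integer with $K\sim\kappa p^{-2/3}$ for a fixed $\kappa>0$, and $\varrho$ is as in \eqref{eq:tv}. Then
\begin{equation}\label{eq:L}
\log\frac1{p\varrho}=L+O(1),\qquad L\ge\tfrac12\log n\to\infty .
\end{equation}
Also $(K\log K)/n\to0$, so Proposition~\ref{pr:runs} gives $\Phi_k=1+o(1)$ uniformly for $k\le K$. By Stirling's formula,
\begin{equation}\label{eq:stir}
\frac{(k+1)^k}{(k+1)!}=\frac{e^{k+1}}{\sqrt{2\pi}\,(k+1)^{3/2}}\,e^{O(1/(k+1))},\qquad k\ge0 .
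\end{equation}
Hence, for $s,t\ge0$ with $s+t<K$,
\begin{equation}\label{eq:ratio}
\frac{a^*_{s+t+1}}{a_s^*a_t^*}=\sqrt{2\pi}\,p\left(\frac{(s+1)(t+1)}{s+t+2}\right)^{3/2}\exp\Bigl(o(1)+O\Bigl(\frac1{1+\min\{s,t\}}\Bigr)\Bigr).
\end{equation}

\emph{The upper bound.} Fix $0<\kappa<\kappa_1$ and let $K=\lfloor\kappa p^{-2/3}\rfloor$. Give an interval of $k$ sites the weight $a_k^*$ if $k\le K$, and the weight zero otherwise. In Proposition~\ref{pr:exist} with $m=1$, the set $J(S,i)$ is a single site, and each non-zero $q(S,i)$ is one of the ratios in \eqref{eq:ratio}. If $\min\{s,t\}\le\sqrt K$, this ratio is $O(pK^{3/4})=o(1)$. Otherwise it is at most
\[
(1+o(1))\sqrt{2\pi}\,p\Bigl(\frac{K+1}4\Bigr)^{3/2}=\frac14\Bigl(\frac\kappa{\kappa_1}\Bigr)^{3/2}+o(1).
\]
So \eqref{eq:local} holds for small $p$, and there is a stationary 1-dependent Bernoulli($p$) sequence with these run probabilities. By \eqref{eq:runs}, it has $B_k=\lambda^k/k!$ for $k\le K$. Since $(k+1)^k/(k+1)!\le e^k$, we have $a_k^*\le2(ep)^k\le(6p)^k$ for $1\le k\le K$. Proposition~\ref{pr:tv} with $b=6$ and \eqref{eq:L} give
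\[
\log\frac1{\delta_1(n,p)}\ge(K+1)\bigl(L-O(1)\bigr)-2\log(n+1)=(\kappa-o(1))\,p^{-2/3}L .
\]
Taking $\kappa$ close to $\kappa_1$ proves the right-hand inequality in \eqref{eq:main}.

\emph{The lower bound.} Fix $\kappa>\kappa_2$, and let $K=2s+1$ be the least odd integer above $\kappa p^{-2/3}$. Take any stationary 1-dependent Bernoulli($p$) sequence, with run probabilities $a_k$, and let
\[
\delta\triangleq\dtv(P_W,\Po(\lambda)),\qquad\xi\triangleq\max_{|u|=\varrho}|\widetilde G(u)-1| .
\]

\emph{Step 1: some $a_k$ is far from $a_k^*$.} By \eqref{eq:ratio}, $a_K^*/(a_s^*)^2\to(\kappa/\kappa_2)^{3/2}>1$, whereas $a_K\le a_s^2$ by \eqref{eq:sub}. So there is $\gamma\in(0,1)$, depending only on $\kappa$, such that for small $p$,
\begin{equation}\label{eq:far}
|a_k-a_k^*|\ge\gamma a_k^*\ge\gamma(p/2)^k\qquad\text{for }k=s\text{ or }k=K .
\end{equation}
The second inequality follows from \eqref{eq:astar}.

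\emph{Step 2: a lower bound on $\xi$.} Cauchy's estimate gives $|\widetilde G_j|\le\xi\varrho^{-j}$ for $j\ge1$. Put $\Delta_j\triangleq\widetilde U_j-r_jp^j$. We may assume that $K\le n/4$ and $p\le1/5$. Then $\Delta_0=0$, and \eqref{eq:rec} gives $|\Delta_j|\le2p|\Delta_{j-1}|+2\xi\varrho^{-j}$ for $1\le j\le K$. Since $\varrho\le1$, it follows that $|\Delta_j|\le4\xi\varrho^{-j}$.

Suppose that $\xi\le1/16$. Truncate $\widetilde U(u)$ and $R(pu)$ at degree $K$, which does not affect \eqref{eq:inv} for $k\le K$. On the disc $|u|\le\varrho/2$, the two truncations differ by at most $4\xi\le\frac14$. The second is within $\sum_{j\ge1}p^j\le\frac14$ of $1$, because $r_j\le2^j$ for $j\le K$. Both thus take values in the disc $|z-1|\le\frac12$, on which $z\mapsto z^\tau$ is analytic with derivative of modulus at most $2$. In addition, $|e^{\tau\lambda u}|\le e^{(K+1)p}\le2$ for small $p$. Applying Cauchy's estimate to \eqref{eq:inv} gives
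\[
|a_k-a_k^*|\le16\,\xi\,(2/\varrho)^k,\qquad k\le K .
\]
Comparison with \eqref{eq:far} yields
\begin{equation}\label{eq:xilow}
\xi\ge\frac\gamma{16}\Bigl(\frac{p\varrho}4\Bigr)^K,
\end{equation}
and this is trivially true if $\xi>1/16$.

\emph{Step 3: an upper bound on $\xi$.} The summands with odd indices are independent, and so are those with even indices. By the Cauchy-Schwarz inequality, for real $t$,
\begin{equation}\label{eq:mgf}
\E\,e^{t(W-\lambda)}\le\exp\Bigl(\frac\lambda2\bigl(e^{2t}-1-2t\bigr)\Bigr),
\end{equation}
and the same bound holds for $Z$. Let $|u|=\varrho$ and $z\triangleq\mathrm{Re}\,u+\varrho^2/2$. Then $|z|\le3\varrho/2$ and $|1+u|\le e^z$. Since $\lambda\varrho^2\le K$, we obtain $|e^{-\lambda u}(1+u)^k|\le e^{K/2}e^{z(k-\lambda)}$. For a fixed $\nu>1$, H\"older's inequality and \eqref{eq:mgf} give
\begin{align*}
|\widetilde G(u)-1|&\le e^{K/2}\sum_{k\ge0}|P_W(k)-\Pi_\lambda(k)|\,e^{z(k-\lambda)}\\
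&\le e^{K/2}(2\delta)^{1-1/\nu}\Bigl(\E\,e^{\nu z(W-\lambda)}+\E\,e^{\nu z(Z-\lambda)}\Bigr)^{1/\nu}\le e^{c_\nu K}\delta^{1-1/\nu},
\end{align*}
where $c_\nu$ depends only on $\nu$. Combining this with \eqref{eq:xilow} and \eqref{eq:L} gives
\[
\Bigl(1-\frac1\nu\Bigr)\log\frac1\delta\le K\bigl(L+O(1)\bigr)=(\kappa+o(1))\,p^{-2/3}L,
\]
uniformly over the sequences. Choosing $\kappa$ close to $\kappa_2$ and $\nu$ large proves the left-hand inequality in \eqref{eq:main}, and with it Theorem~\ref{th:one}.

\section{Longer Ranges of Dependence, Relative Entropy and Related Quantities}\label{s:two}

For a 2-dependent sequence, two runs that are separated by one site need not be independent, so \eqref{eq:sub} no longer applies. This section shows that the number of matching moments can then be raised from order $p^{-2/3}$ to order $p^{-1}$.

\subsection{New Bounds for $m\ge2$}

\begin{theorem}\label{th:two}
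For every $\lambda_0>0$ there are $c,p_0>0$ such that, if $p\le p_0$, $np\ge\lambda_0$ and $m\ge2$, then
\[
\Pi_\lambda(n+1)\le\delta_m(n,p)\le\delta_2(n,p)\le n^{-c/p}.
\]
\end{theorem}

\begin{corollary}\label{co:three}
Fix $\lambda>0$. As $n\to\infty$, with implied constants that depend only on $\lambda$,
\[
\delta_m\Bigl(n,\frac\lambda n\Bigr)=
\begin{cases}
\Theta(1/n),&m=0,\\[2pt]
\exp\bigl(-\Theta(n^{2/3}\log n)\bigr),&m=1,\\[2pt]
\exp\bigl(-\Theta(n\log n)\bigr),&m\ge2 .
\end{cases}
\]
\end{corollary}

\begin{remark}
The exact constants in the exponents are not determined here. For $m\ge2$, the two sides of Theorem~\ref{th:two} have the same order in the exponent only when $\lambda$ stays bounded.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{th:one} applies, in its stated range, to all indicators of the form $X_i=f(Y_i,Y_{i+1})$ with i.i.d.\ $Y_i$. These include the exceedances in \cite[Example~3]{S12}. We do not claim that the sequences constructed here are sliding-window functions of an i.i.d.\ sequence.
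\end{remark}

\subsection{Bounds on the Relative Entropy, Hellinger Distance and Chernoff Information}

With the normalizations of \cite{S12}, let
\[
D(P\|Q)\triangleq\sum_kP(k)\log\frac{P(k)}{Q(k)},\qquad d_{\mathrm H}^2(P,Q)\triangleq1-\sum_k\sqrt{P(k)Q(k)},
\]
\[
C(P,Q)\triangleq\sup_{0<\theta<1}\Bigl\{-\log\sum_kP(k)^\theta Q(k)^{1-\theta}\Bigr\}.
\]

\begin{corollary}\label{co:info}
Let $\delta_m'(n,p)$ be defined like $\delta_m(n,p)$, with the total variation distance replaced by any one of $D(P_W\|\Po(\lambda))$, $d_{\mathrm H}(P_W,\Po(\lambda))$ and $C(P_W,\Po(\lambda))$. For every $\lambda_0>0$,
\[
\delta_1'(n,p)=n^{-\Theta(p^{-2/3})}
\]
uniformly over sufficiently small $p$ and $np\ge\lambda_0$. For fixed $\lambda>0$ and every $m\ge2$, $\delta_m'(n,\lambda/n)=\exp(-\Theta(n\log n))$.
\end{corollary}

\subsection{Applications}

\begin{example}[binary hypothesis testing]
As in \cite[Example~5]{S12}, one observes $M$ i.i.d.\ samples from either $P_W$ or $\Po(\lambda)$. Take equal priors, and let $\delta$ be the total variation distance between these two laws. The least error probability is at least $(1-M\delta)/2$. By the Chernoff bound and \eqref{eq:chain} below, it is at most $e^{-M\delta^2/2}$. The number of samples that are needed for an error of at most $1/4$ therefore lies between $1/(2\delta)$ and $\lceil3/\delta^2\rceil$.

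Fix $\lambda$. For i.i.d.\ summands, $O(n^2)$ samples suffice. By Corollary~\ref{co:three}, the worst case over stationary 1-dependent summands is $\exp(\Theta(n^{2/3}\log n))$ samples. Over stationary 2-dependent summands it is $\exp(\Theta(n\log n))$.
\end{example}

\begin{example}[approximation of the entropy]
For $\delta\le1/2$, \cite[Theorem~4]{S12} gives
\[
|H(W)-H(Z)|\le\delta\log(n+1)+h(\delta)-\sum_{k>n}\Pi_\lambda(k)\log\Pi_\lambda(k),
\]
where $h$ is the binary entropy function. At a fixed $\lambda$, the tail term is $\exp(-(1+o(1))n\log n)$. The 1-dependent sequences of Theorem~\ref{th:one} can thus be chosen so that
\[
|H(W)-H(Z)|\le\exp\bigl(-(\kappa_1-o(1))(n/\lambda)^{2/3}\log n\bigr).
\]
The Chen-Stein estimate in \cite[Theorem~5]{S12} cannot fall below order $1/n$ for any choice of neighborhoods, because its coefficient $b_1$ is at least $np^2$.
\end{example}

\subsection{Proofs of the Results in Section~\ref{s:two}}

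\subsubsection{Proof of Theorem~\ref{th:two}}
The first inequality holds because $W\le n$, and the second because a 2-dependent sequence is $m$-dependent. It remains to construct a 2-dependent sequence. In this proof, $\lesssim$ and $\asymp$ hide absolute constants, and $K$ is an integer with $2\le K\le n/4$, to be chosen in Step~5.

Up to translation, a 2-cluster is described by the composition $\alpha=(\alpha_1,\dots,\alpha_l)$ that lists the lengths of its runs; successive runs are separated by one site. We call $|\alpha|=\sum_i\alpha_i$ its size, and $(|\alpha|,l)$ its \emph{type}. There are $\binom{k-1}{l-1}$ compositions of type $(k,l)$, and all of them span $k+l-1$ sites. The formal 1-dependent solution gives $\alpha$ the weight $\prod_ia^*_{\alpha_i}$. We redistribute these weights within each type, so that the moments of $W$ are preserved and \eqref{eq:local} becomes true.

\emph{Step 1: the run weights.} Let $v_k\triangleq a_k^*/p^k$ for $1\le k\le K$, so that $v_1=1$. By \eqref{eq:astar} and \eqref{eq:stir},
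\[
v_k\asymp e^k\,k^{-3/2}\,k^{k/(2N)} .
\]
For $i,j\ge1$ we have $(i+j)^{i+j}\le2^{i+j}i^ij^j$ and $ij/(i+j-1)\le\min\{i,j\}$. Hence, whenever all indices are at most $K$,
\begin{equation}\label{eq:v}
v_{i+j-1}\lesssim\min\{i,j\}^{3/2}v_iv_j,\qquad v_{i+1}\lesssim v_i .
\end{equation}
The second inequality is the case $j=2$ of the first.

\emph{Step 2: the cluster weights.} Let $V(y)\triangleq\sum_{k=1}^Kv_ky^k$ and $\sigma(k,l)\triangleq[y^k]V(y)^l$, with $\sigma=0$ if an argument is negative. Thus $p^k\sigma(k,l)$ is the total formal weight of the type $(k,l)$. Define $\beta(k,l)$ by
\begin{equation}\label{eq:beta}
1-\sum_{k\ge l\ge1}\beta(k,l)y^kx^l=\frac{1-xV(y)}{(1-xy/4)^2}.
\end{equation}
Explicitly, for $1\le l\le k\le K$,
\[
\beta(k,l)=l\,4^{1-l}v_{k-l+1}-(l+1)4^{-l}\,1_{\{k=l\}},
\]
and the subtracted term is at most half of the first. Put
\begin{equation}\label{eq:phi}
\phi(k,l)\triangleq\frac{\beta(k,l)}{\binom{k-1}{l-1}}\asymp\frac{l\,4^{-l}\,v_{k-l+1}}{\binom{k-1}{l-1}} .
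\end{equation}

A \emph{cutting} of a composition is a division of its list of parts into non-empty blocks of consecutive parts. Each block is itself a composition, and it has a type. For $|\alpha|\le K$, define
\[
F(\alpha)\triangleq\sum_{\text{cuttings of }\alpha}\ \prod_{\text{blocks}}\phi(\text{type of the block})>0 .
\]
Let $\sigma'(k,l)$ be the sum of $F(\alpha)$ over the compositions of type $(k,l)$. A composition together with a cutting is an arbitrary sequence of blocks, so \eqref{eq:beta} gives
\[
\sigma'(k,l)=[y^kx^l]\frac{(1-xy/4)^2}{1-xV(y)}=\sigma(k,l)-\tfrac12\sigma(k-1,l-1)+\tfrac1{16}\sigma(k-2,l-2).
\]
Since $v_1=1$, we have $\sigma(k,l)\ge\sigma(k-1,l-1)\ge\sigma(k-2,l-2)\ge0$. Therefore $1\le\sigma(k,l)/\sigma'(k,l)\le2$.

For a 2-cluster $\Gamma$ with composition $\alpha$ of type $(k,l)$, set
\begin{equation}\label{eq:w}
w(\Gamma)\triangleq p^kF(\alpha)\,\frac{\sigma(k,l)}{\sigma'(k,l)}\asymp p^kF(\alpha)\quad\text{if }k\le K,
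\end{equation}
and set $w(\Gamma)\triangleq0$ if $k>K$. Extend $w$ multiplicatively. For $k\le K$, the total weight of the type $(k,l)$ is $p^k\sigma(k,l)$. In particular, a single site has weight $p$.

Now group the $k$-subsets of $\{1,\dots,n\}$, where $k\le K$, according to the left endpoints and the types of their 2-clusters. A type fixes the span of a cluster, so within a group the compositions of the clusters vary freely. The sum of $w$ over a group is thus the product of the total weights of its types, exactly as for the formal 1-dependent weights. Hence
\begin{equation}\label{eq:match}
\sum_{S\subseteq\{1,\dots,n\},\,|S|=k}w(S)=[x^k]\Bigl(\sum_ja_j^*x^j\Bigr)^{N-k}=\frac{\lambda^k}{k!},\qquad k\le K .
\end{equation}

\emph{Step 3: three inequalities for $\phi$.} For types of size at most $K$,
\begin{align}
\phi(k+1,l)&\lesssim\phi(k,l),\label{eq:pa}\\
(l-1)\,\phi(k+1,l-1)&\lesssim k\,\phi(k,l),\qquad l\ge2,\label{eq:pb}\\
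\phi(k_1+k_2,l_1+l_2)&\lesssim\min\{k_1,k_2\}\,\phi(k_1,l_1)\,\phi(k_2,l_2).\label{eq:pc}
\end{align}
Inequality \eqref{eq:pa} follows from \eqref{eq:v}, \eqref{eq:phi} and $\binom k{l-1}\ge\binom{k-1}{l-1}$. For \eqref{eq:pb}, use $v_{k-l+3}\lesssim v_{k-l+1}$ and
\[
\binom{k-1}{l-1}\Big/\binom k{l-2}\le\binom{k-1}{l-1}\Big/\binom{k-1}{l-2}\le\frac k{l-1}.
\]
For \eqref{eq:pc}, let $k_0\triangleq\min\{k_1,k_2\}$. By \eqref{eq:v} and \eqref{eq:phi},
\[
\frac{\phi(k_1+k_2,l_1+l_2)}{\phi(k_1,l_1)\,\phi(k_2,l_2)}\lesssim k_0^{3/2}\Bigl(\frac1{l_1}+\frac1{l_2}\Bigr)\zeta,\qquad\zeta\triangleq\frac{\binom{k_1-1}{l_1-1}\binom{k_2-1}{l_2-1}}{\binom{k_1+k_2-1}{l_1+l_2-1}} .
\]
By Vandermonde's identity, the denominator of $\zeta$ is at least $\binom{k_1}{l_1}\binom{k_2-1}{l_2-1}$. So $\zeta\le l_1/k_1$, and by symmetry $\zeta\le l_2/k_2$. The displayed upper bound is therefore at most $2k_0^{1/2}$, which proves \eqref{eq:pc}.

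\emph{Step 4: the corresponding inequalities for $F$.} All compositions in this step have size at most $K$.

If $\alpha^+$ arises from $\alpha$ by adding $1$ to one part, then the two have the same cuttings, and one block in each cutting changes. By \eqref{eq:pa},
\begin{equation}\label{eq:Fa}
F(\alpha^+)\lesssim F(\alpha).
\end{equation}

Let $\alpha^{(j)}$ arise by replacing the two parts $\alpha_j,\alpha_{j+1}$ with the single part $\alpha_j+1+\alpha_{j+1}$. Its cuttings correspond to the cuttings of $\alpha$ in which these two parts share a block. A block of type $(k',l')$ contains $l'-1$ such pairs, and merging any of them changes its type to $(k'+1,l'-1)$. Applying \eqref{eq:pb} to each block, and noting that the sizes of the blocks add up to $|\alpha|$, we obtain
\begin{equation}\label{eq:Fb}
\sum_{j=1}^{l-1}F(\alpha^{(j)})\lesssim|\alpha|\,F(\alpha).
\end{equation}

Finally, a pair of cuttings of $\alpha$ and $\alpha'$ produces two cuttings of the concatenation $\alpha\alpha'$, since the blocks at the junction are either kept apart or united. Every cutting of $\alpha\alpha'$ arises exactly once in this way. By \eqref{eq:pc},
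\begin{equation}\label{eq:Fc}
F(\alpha\alpha')\lesssim\min\{|\alpha|,|\alpha'|\}\,F(\alpha)F(\alpha').
\end{equation}

\emph{Step 5: existence and accuracy of the process.} Suppose that a site is attached to either end of a 2-cluster, at distance one or two. By \eqref{eq:Fa}, or by \eqref{eq:Fc} with a composition of size one, the weight is multiplied by at most $bp$, where $b\ge1$ is an absolute constant. Building each cluster from left to right gives
\begin{equation}\label{eq:growth}
w(S)\le(bp)^{|S|}.
\end{equation}

We now bound $q(S,i)$ in Proposition~\ref{pr:exist} with $m=2$. It vanishes if $|\Gamma|>K$, so let $|\Gamma|\le K$. Call $i\notin S$ a \emph{hole} if $i-1,i+1\in S$. By \eqref{eq:Fb}, the sum of $q(S,i)$ over all the holes of one cluster of $S$ is $\lesssim pK$.

If $i$ is not a hole, let $\Gamma_-$ and $\Gamma_+$ be the parts of $\Gamma$ to the left and to the right of $i$. They are at distance at least three, so $w(\Gamma\setminus\{i\})=w(\Gamma_-)w(\Gamma_+)$. If one of them is empty, then $q(S,i)\le bp$. Otherwise one of them, say $\Gamma_+$, is at distance two from $i$, and \eqref{eq:Fc} gives
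\[
w(\Gamma)\lesssim K\,w(\Gamma_-\cup\{i\})\,w(\Gamma_+)\lesssim pK\,w(\Gamma_-)\,w(\Gamma_+).
\]
Thus $q(S,i)\lesssim pK$ in every case. Apart from the three possible elements $\min\Gamma-2$, $\min\Gamma-1$ and $i-1$, the set $J(S,i)$ consists of holes of a single cluster of $S$. Both left-hand sides in \eqref{eq:local} are therefore at most $c_1pK$, for an absolute constant $c_1\ge1$.

Choose
\[
K\triangleq\left\lfloor\frac{\min\{1/c_1,\lambda_0\}}{4p}\right\rfloor,
\]
which satisfies $2\le K\le n/4$ for small $p$. Proposition~\ref{pr:exist} provides a stationary 2-dependent Bernoulli($p$) sequence with joint moments $w$. By \eqref{eq:match} and \eqref{eq:growth}, Proposition~\ref{pr:tv} applies to it. Here $p\varrho\le\sqrt{Kp/n}\le n^{-1/2}$, and both $n$ and $K$ are large when $p$ is small. Hence
\[
\delta_2(n,p)\le n(n+1)\bigl(48b\,n^{-1/2}\bigr)^{K+1}\le n^{-(K+1)/4}.
\]
This proves Theorem~\ref{th:two}.

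\subsubsection{Proof of Corollary~\ref{co:three}}
The case $m=0$ is \eqref{eq:BH}. The case $m=1$ is Theorem~\ref{th:one} with $L=\log n+O(1)$. The case $m\ge2$ follows from Theorem~\ref{th:two}, since $-\log\Pi_\lambda(n+1)=(1+o(1))\,n\log n$ for fixed $\lambda$.

\subsubsection{Proof of Corollary~\ref{co:info}}
Let $P=P_W$, $Q=\Po(\lambda)$ and $\delta=\dtv(P,Q)$. We claim that
\begin{equation}\label{eq:chain}
\tfrac12\delta^2\le d_{\mathrm H}^2(P,Q)\le C(P,Q)\le D(P\|Q)\le\Bigl(1+n\log\frac ep\Bigr)\delta .
\end{equation}
The first three inequalities are standard. They follow, respectively, from the Cauchy-Schwarz inequality, the choice $\theta=\frac12$, and Jensen's inequality. For the last one, only the terms with $P(k)>Q(k)$ contribute positively to $D(P\|Q)$. For these terms,
\[
P(k)\log\frac{P(k)}{Q(k)}\le\bigl(P(k)-Q(k)\bigr)\Bigl(1+\log\frac1{Q(k)}\Bigr).
\]
They also have $k\le n$, so $-\log Q(k)\le\lambda+k\log(n/\lambda)\le n\log(e/p)$. Summing proves \eqref{eq:chain}.

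For small $p$ and $np\ge\lambda_0$, the factor that multiplies $\delta$ on the right of \eqref{eq:chain} is at most $n^2$. The corollary now follows from Theorem~\ref{th:one} and Corollary~\ref{co:three}.

\end{document}
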